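\documentclass{article}
\usepackage[a4paper, total={6.5in,8.5in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort,square]{natbib}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]

\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\hat{\mathbb{E}}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\rct}{\mathrm{rct}}
\newcommand{\os}{\mathrm{os}}
\newcommand{\osr}{\widetilde{\mathrm{os}}}
\newcommand{\full}{\mathrm{full}}
\newcommand{\gauss}{\mathcal{N}}
\newcommand{\tod}{\xrightarrow{\mathcal{D}}}
\newcommand{\glb}{\hat{\Gamma}_{\mathrm{LB}}}

\title{Bound first, average later: A short validity proof for testing
confounding strength with randomized trials}
\author{Claude}
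\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A randomized trial can reveal how strongly an observational study is confounded.
De Bartolomeis, Abad, Donhauser and Yang turned this idea into two asymptotically
valid tests and a lower confidence bound on the confounding strength. We give a
shorter, self-contained proof of their guarantees under the same hypotheses. The
main difficulty is that, in one of the tests, the effect estimate and the
estimated sensitivity bounds depend on the same trial participants. We avoid it
by applying the null hypothesis to each participant before averaging. The
sensitivity bounds then drop out, and one scalar central limit theorem controls
both tails. The argument also shows that this test stays valid when the standard
errors of the bounds are deleted from it.
\end{abstract}

\section{Introduction}
Observational studies describe patients whom trials rarely enroll, but their
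conclusions can be distorted by confounders that nobody recorded. Sensitivity
analysis responds with an interval of treatment effects compatible with a given
\emph{confounding strength} $\Gamma$. However, the observational data alone do
not say which values of $\Gamma$ are too small.

\citet{debartolomeis2024hidden} use a randomized trial to rule out such values.
They reject $\Gamma$ when the trial estimate lies significantly outside the
sensitivity interval, and their main result states that two versions of this
test are asymptotically valid. Most of their proof concerns the version that
averages conditional sensitivity bounds over the trial participants. There, the
endpoints of the interval are correlated with the trial estimate, and the proof
works out the joint limit of the estimate and each endpoint.

We show that these joint limits are not needed. Under the null hypothesis, the
bounds enclose the conditional treatment effect of every participant. Hence,
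their sample averages enclose the sample average of these effects, no matter who
was enrolled. Up to the error in fitting the bounds, a false rejection thus
requires the trial estimate to be far from this one quantity. The paper makes
the following contributions.
\begin{itemize}
\item In Section~\ref{sec:tests}, we prove the validity of both tests from one
pointwise inequality and textbook limit theorems. The lower bound on the
confounding strength follows in Section~\ref{sec:lb}.
\item In Section~\ref{sec:more}, we note that the same proof validates a test
with a larger rejection region, under a weaker condition on the estimated bounds.
\end{itemize}

\subsection{Related work}
The result we reprove is the proposition ``Validity of the test'' in Section~3.1
of \citep{debartolomeis2024hidden}, and the only earlier proof we know is in
Appendix~A.1 of that paper (we follow the revised arXiv version). For the first
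test, that proof splits the rejection event into two tails. For each tail, it
applies a bivariate central limit theorem and the Cram\'er--Wold device, bounds
the conditional mean and the conditional variance of a remainder, and controls an
unknown covariance by the Cauchy--Schwarz inequality. In contrast, our proof has
no split into tails, no joint limit and no covariance, and it bounds the
remainder by its first moment. The second test is a pair of one-sided two-sample
$z$-tests. For it we condense the original argument and claim no new idea.

A broader line of work compares trials with observational studies through group
effects \citep{hussain2022} or conditional effects \citep{hussain2023,cui2026}.
Closest to our argument is the kernel test of \citet{debartolomeis2024detecting}.
They write the conditional effect as a convex combination of two tolerance
functions and dominate their statistic, a minimum over such combinations, by its
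value at the true one. The residual $\psi-\tau(X)$ that we use below appears
there and, in the case without tolerance, in \citep{hussain2023}. These works
design new statistics around the residual, whereas we use it to analyze the
unmodified test of \citep{debartolomeis2024hidden}.

Finally, it is classical that the treatment effect averaged over the sampled
covariates can be estimated at least as precisely as the population effect; see
\citet{imbens2004}. Our contribution is the observation that this fact settles
the validity of the first test, because the sample-averaged effect always lies
between the sample-averaged bounds.

\section{Setting and notation}
\label{sec:setting}
We work in the setting of \citep{debartolomeis2024hidden}. The trial and the
observational study have full distributions $\p^\rct_\full$ and $\p^\os_\full$
over $(X,U,Y(0),Y(1),Y,T)$. The covariates $X$ are observed, the confounders $U$
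are hidden, the treatment $T$ is binary, the potential outcomes are bounded, and
$Y=Y(T)$. The law of $(Y(0),Y(1))$ given $(X,U,T)$ depends only on $(X,U)$ and is
shared by the two studies. We write $\p^\rct$ and $\p^\os$ for the laws of
$(X,Y,T)$. The data are two independent i.i.d.\ samples: $D_\rct$ of size $n$
from $\p^\rct$, and $D_\os$ of size $m$ from $\p^\os$. All limits are taken as
$n,m\to\infty$.

\begin{assumption}[Transportability]
\label{asm:transport}
The conditional effect $\tau(x):=\E[Y(1)-Y(0)\mid X=x]$ is the same under
$\p^\rct_\full$ and $\p^\os_\full$.
\end{assumption}

\begin{assumption}[Internal validity]
\label{asm:internal}
In the trial, $T$ is independent of $(X,U)$ and equals $1$ with probability
$\pi\in(0,1)$.
\end{assumption}

\begin{assumption}[Support inclusion]
\label{asm:support}
We have $\supp(\p^\rct_X)\subseteq\supp(\p^\os_X)$.
\end{assumption}

As in \citep{debartolomeis2024hidden}, conditional effects are regarded as
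functions on the support of $X$.\footnote{To work with functions defined only
almost everywhere, read Assumption~\ref{asm:support} as $\p^\rct_X\ll\p^\os_X$
and take essential extrema in Definition~\ref{def:bounds}. The proofs do not
change.}

\subsection{Sensitivity analysis}
Confounding strength is measured in the marginal sensitivity model of
\citet{tan2006}.

\begin{definition}[Sensitivity set and bounds]
\label{def:bounds}
For $\Gamma\ge1$, let $\mathcal{E}(\p^\os,\Gamma)$ consist of the full
distributions $Q$ under which $Y=Y(T)$, the potential outcomes are independent of
$T$ given $(X,U)$, the law of $(X,Y,T)$ is $\p^\os$, and
\begin{equation}
\label{eq:msm}
\frac1\Gamma\le
\frac{Q(T=1\mid X,U)}{Q(T=0\mid X,U)}\Big/\frac{Q(T=1\mid X)}{Q(T=0\mid X)}
\le\Gamma\quad\text{a.s.}
\end{equation}
The bounds $\mu^-_\Gamma(x)$ and $\mu^+_\Gamma(x)$ are the infimum and the
supremum of $\E_Q[Y(1)-Y(0)\mid X=x]$ over this set.
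\end{definition}

\section{Methodology}
The null hypothesis says that the confounding strength does not exceed $\Gamma$:
\[
H_0(\Gamma):\ \p^\os_\full\in\mathcal{E}(\p^\os,\Gamma).
\]
It enters the proof only through the following pointwise statement about the
usual inverse probability weighted outcome of a trial participant,
\[
\psi:=Y\Big(\frac{T}{\pi}-\frac{1-T}{1-\pi}\Big).
\]

\begin{lemma}
\label{lem:sandwich}
Under Assumptions~\ref{asm:transport}--\ref{asm:support} and $H_0(\Gamma)$, it
holds $\p^\rct$-almost surely that
\[
\mu^-_\Gamma(X)\ \le\ \E_{\p^\rct}[\psi\mid X]=\tau(X)\ \le\ \mu^+_\Gamma(X).
\]
\end{lemma}
\begin{proof}
In the trial, $T$ is independent of $(X,U)$, and of the potential outcomes given
$(X,U)$. It is therefore independent of $(X,Y(0),Y(1))$, so
$\psi=\frac{T}{\pi}Y(1)-\frac{1-T}{1-\pi}Y(0)$ has conditional mean $\tau(X)$. By
Assumptions~\ref{asm:transport} and~\ref{asm:support}, $\tau(X)$ is also the
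conditional effect under $\p^\os_\full$. Under $H_0(\Gamma)$, this is one of the
distributions over which the infimum and the supremum are taken.
\end{proof}

\subsection{Statistical tests for \texorpdfstring{$H_0(\Gamma)$}{the null hypothesis}}
\label{sec:tests}
We first recall Algorithm~1 of \citep{debartolomeis2024hidden}, and then state
and prove its guarantee. Throughout, $\En$ denotes the average over the $n$ trial
participants, and $z>0$ is the $(1-\alpha/2)$-quantile of $Z\sim\gauss(0,1)$.

\paragraph{Estimating the average effect}
The target population $\p^\diamond_X$ is either that of the trial
($\diamond=\rct$), or $\p^\os_X$ conditioned on $\supp(\p^\rct_X)$
($\diamond=\osr$). The test takes as given the density $w$ of the target with
respect to $\p^\rct_X$, so $w=1$ for $\diamond=\rct$. The trial estimate is
$\hat\mu:=\En[w(X)\psi]$. Its standard error $\hat\sigma$ is consistent, that is,
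$n\hat\sigma^2\to\sigma^2:=\var_{\p^\rct}(w(X)\psi)$ in probability.

\paragraph{Estimating the sensitivity interval}
The endpoints $\mu^\pm_\Gamma:=\E_{\p^\diamond_X}[\mu^\pm_\Gamma(X)]$ have
estimates $\hat\mu^\pm_\Gamma$ with consistent standard errors
$\hat\sigma^\pm_\Gamma$.
\begin{itemize}
\item For $\diamond=\rct$, functions $\hat\mu^\pm_\Gamma(\cdot)$ are fitted on
$D_\os$, and $\hat\mu^\pm_\Gamma:=\En[\hat\mu^\pm_\Gamma(X)]$. Here,
$n(\hat\sigma^\pm_\Gamma)^2\to(\sigma^\pm_\Gamma)^2:=\var_{\p^\rct}(\mu^\pm_\Gamma(X))$
in probability.
\item For $\diamond=\osr$, the numbers $\hat\mu^\pm_\Gamma$ are computed from
$D_\os$ alone. Here, $m(\hat\sigma^\pm_\Gamma)^2$ converges in probability to
their asymptotic variance $(\sigma^\pm_\Gamma)^2$.
\end{itemize}

\paragraph{Two statistical tests}
Set $\hat s^\pm:=\hat\sigma+\hat\sigma^\pm_\Gamma$ for $\diamond=\rct$, and
$\hat s^\pm:=(\hat\sigma^2+(\hat\sigma^\pm_\Gamma)^2)^{1/2}$ for $\diamond=\osr$.
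The test rejects, written $\hat\phi_\diamond(\Gamma,\alpha)=1$, when
\begin{equation}
\label{eq:test}
\pm(\hat\mu-\hat\mu^\pm_\Gamma)>z\,\hat s^\pm
\qquad\text{for at least one of the two signs.}
\end{equation}
This is the rule $\min(\hat T^+_\Gamma,\hat T^-_\Gamma)<-z$ of
\citep{debartolomeis2024hidden} with the denominators $\hat s^\pm$ cleared. As
there, the limiting denominators are understood to be nonzero, i.e.\
$\sigma+\sigma^\pm_\Gamma>0$. The original proof uses this implicitly when it
divides by them, and Appendix~\ref{apx:degenerate} shows that it cannot be
omitted.

\begin{prop}[Validity of the test \citep{debartolomeis2024hidden}]
\label{prop:test}
Let $\Gamma\in[1,\infty)$ and $\alpha\in(0,1)$, and suppose that
Assumptions~\ref{asm:transport}--\ref{asm:support} and $H_0(\Gamma)$ hold. Then
\[
\limsup\ \p\big(\hat\phi_\diamond(\Gamma,\alpha)=1\big)\le\alpha
\]
in each of the following cases.
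\begin{enumerate}
\item[(i)] $\diamond=\rct$, $n/m\to0$, and
$\|\hat\mu^\pm_\Gamma(\cdot)-\mu^\pm_\Gamma(\cdot)\|_{L^2(\p^\rct)}=O_\p(m^{-1/2})$.
\item[(ii)] $\diamond=\osr$, $n/(n+m)\to\rho\in(0,1)$,
$\E_{\p^\rct}[w(X)^2]<\infty$, and
$\sqrt m\,(\hat\mu^\pm_\Gamma-\mu^\pm_\Gamma)\tod\gauss(0,(\sigma^\pm_\Gamma)^2)$.
\end{enumerate}
\end{prop}

\begin{proof}
(i) Let $e(x):=\max_\pm|\hat\mu^\pm_\Gamma(x)-\mu^\pm_\Gamma(x)|$. By
Lemma~\ref{lem:sandwich}, every participant satisfies, for both signs,
\begin{equation}
\label{eq:pointwise}
\pm\big(\psi-\hat\mu^\pm_\Gamma(X)\big)\le\pm\big(\psi-\tau(X)\big)+e(X).
\end{equation}
Averaging over the trial shows that a rejection on either side implies
\begin{equation}
\label{eq:key}
\big|\sqrt n\,\En[\psi-\tau(X)]\big|\ +\ \sqrt n\,\En[e(X)]
\ >\ z\sqrt n\,\min\nolimits_\pm\hat s^\pm .
\end{equation}
The residual $\psi-\tau(X)$ is centered, with variance
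$v^2:=\E[\var(\psi\mid X)]\le\sigma^2$. By the central limit theorem, the first
term in~\eqref{eq:key} converges in law to $v|Z|$. The second term is
nonnegative, and its mean given $D_\os$ is
$r:=\sqrt n\,\|e\|_{L^1(\p^\rct)}=O_\p(\sqrt{n/m})=o_\p(1)$. By Markov's
inequality, it exceeds any $\varepsilon>0$ with probability at most
$\E[\min(1,r/\varepsilon)]\to0$. The right-hand side converges in probability to
$zs$, where $s:=\sigma+\min_\pm\sigma^\pm_\Gamma$ is positive and at least $v$.
Slutsky's theorem now gives
\[
\limsup\ \p\big(\hat\phi_\rct(\Gamma,\alpha)=1\big)
\le\p(v|Z|\ge zs)\le\p(|Z|\ge z)=\alpha .
\]

(ii) Multiplying the display in Lemma~\ref{lem:sandwich} by $w(X)$ and taking
expectations gives
$\mu:=\E_{\p^\rct}[w(X)\psi]\in[\mu^-_\Gamma,\mu^+_\Gamma]$. Hence, a rejection
with sign $\pm$ implies
\[
\pm\big(\sqrt n\,(\hat\mu-\mu)-\sqrt n\,(\hat\mu^\pm_\Gamma-\mu^\pm_\Gamma)\big)
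>z\sqrt n\,\hat s^\pm .
\]
The two terms on the left come from independent samples. The first is
asymptotically normal by the central limit theorem, since $\psi$ is bounded and
$w$ is square integrable, and the second is so by hypothesis. The left-hand side
thus converges in law to a centered normal with variance
$\sigma^2+\frac{\rho}{1-\rho}(\sigma^\pm_\Gamma)^2>0$, which is also the limit of
$n(\hat s^\pm)^2$. By Slutsky's theorem, the probability of the displayed event
tends to $\alpha/2$ for each sign, and the two probabilities add up to
$\alpha+o(1)$.
\end{proof}

\paragraph{Why no covariance appears}
The source of the simplification is the decomposition
\[
\psi-\mu^+_\Gamma(X)=\big(\psi-\tau(X)\big)-\big(\mu^+_\Gamma(X)-\tau(X)\big)
\]
into noise and slack. The original proof uses that the slack has a nonnegative
\emph{mean}, and so it must track the fluctuations of the slack around that mean.
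Inequality~\eqref{eq:pointwise} uses that the slack itself is nonnegative, and
discards it together with its fluctuations. What remains is the same variable for
the upper and the lower bound.

\subsection{A lower bound on unobserved confounding strength}
\label{sec:lb}
For completeness, we include the test inversion of
\citep{debartolomeis2024hidden}. With $\inf\emptyset=\infty$, the true strength
and its estimated lower bound are
\[
\Gamma^\star:=\inf\{\Gamma\ge1: H_0(\Gamma)\text{ holds}\},\qquad
\glb:=\inf\{\Gamma\ge1:\hat\phi_\diamond(\Gamma,\alpha)=0\}.
\]
If $\Gamma^\star=\infty$, then $\glb\le\Gamma^\star$ holds trivially.

\begin{prop}[Validity of the lower bound \citep{debartolomeis2024hidden}]
\label{prop:lb}
Suppose that Assumptions~\ref{asm:transport}--\ref{asm:support} hold, that
$\Gamma^\star<\infty$, and that condition (i) or (ii) of
Proposition~\ref{prop:test} holds at $\Gamma^\star$. Then
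$\p(\glb\le\Gamma^\star)\ge1-\alpha-o(1)$.
\end{prop}
\begin{proof}
Letting $\Gamma$ decrease to $\Gamma^\star$ along a sequence in~\eqref{eq:msm}
shows that $H_0(\Gamma^\star)$ holds. If $\glb>\Gamma^\star$, the test rejects
this true hypothesis, which has probability at most $\alpha+o(1)$.
\end{proof}

\subsection{A less conservative test}
\label{sec:more}
The proof of case (i) uses the standard errors $\hat\sigma^\pm_\Gamma$ only to
keep $s$ positive when $\sigma=0$. Moreover, an error in a fitted bound does harm
only when it moves the bound past $\tau$. Such errors are measured by
\[
e_0(x):=\max\big\{0,\ \tau(x)-\hat\mu^+_\Gamma(x),\
\hat\mu^-_\Gamma(x)-\tau(x)\big\}.
\]

\begin{prop}[The trial standard error suffices]
\label{prop:more}
Let $\hat\phi_0$ be the test~\eqref{eq:test} for $\diamond=\rct$, with both
$\hat s^\pm$ replaced by $\hat\sigma$. Suppose that
Assumptions~\ref{asm:transport}--\ref{asm:support} and $H_0(\Gamma)$ hold, that
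$\sigma>0$, and that $\|e_0\|_{L^1(\p^\rct)}=o_\p(n^{-1/2})$. Then
$\limsup\p(\hat\phi_0=1)\le\alpha$. Further, no smaller constant can replace $z$
in this statement.
\end{prop}

The short proof is in Appendix~\ref{apx:proofs}. Since $e_0\le e$ under the null
hypothesis, the rate condition follows from condition~(i). It also permits
inconsistent estimates of the bounds, as long as they err outwards, in the spirit
of the validity guarantees in \citep{dorn2021,oprescu2023}. The test $\hat\phi_0$
rejects whenever $\hat\phi_\rct$ does. Hence, inverting it as in
Section~\ref{sec:lb} gives a valid lower bound that is at least as large on every
dataset.

\section{Discussion and future work}
Our proof of case (i) relies on the bounds holding at each covariate value, which
$H_0(\Gamma)$ guarantees. The original proof needs them only on average, so it
also applies to the larger null hypothesis that merely places the average effect
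in $[\mu^-_\Gamma,\mu^+_\Gamma]$. On the other hand, its variance comparison does
not give Proposition~\ref{prop:more}, because
$\var(\psi-\mu^+_\Gamma(X))=v^2+\var(\mu^+_\Gamma(X)-\tau(X))$ can exceed
$\sigma^2$.

The proof of Proposition~\ref{prop:test} does not use the form of the
constraint~\eqref{eq:msm}, so it carries over to any sensitivity model that
bounds the conditional effect. We have not addressed the first test when the two
studies are of comparable size. In that regime, the second term
in~\eqref{eq:key} need not vanish, and the threshold would have to account for it.

\appendix
\section{Methodology}
Nothing in this appendix is needed for the proofs of
Propositions~\ref{prop:test} and~\ref{prop:lb}.

\subsection{Remaining proofs}
\label{apx:proofs}
\begin{proof}[Proof of Proposition~\ref{prop:more}]
By the definition of $e_0$, inequality~\eqref{eq:pointwise} holds with $e_0$ in
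place of $e$. A rejection by $\hat\phi_0$ therefore implies~\eqref{eq:key} with
$e_0$ in place of $e$ and $\hat\sigma$ in place of $\min_\pm\hat s^\pm$. The rest
of the proof of case (i) applies with
$r=\sqrt n\,\|e_0\|_{L^1(\p^\rct)}=o_\p(1)$ and $s=\sigma>0$.

For the last claim, take an unconfounded observational study, $\Gamma=1$, a
constant effect $\tau$, any outcome law with $\sigma>0$, and
$\hat\mu^\pm_\Gamma(\cdot)\equiv\tau$. With critical value $c$, the test rejects
when $|\hat\mu-\tau|>c\,\hat\sigma$. The probability of this event tends to
$\p(|Z|>c)$, which exceeds $\alpha$ if $c<z$.
\end{proof}

\subsection{Vanishing denominators}
\label{apx:degenerate}
The convention $\sigma+\sigma^\pm_\Gamma>0$ is required by the statement itself,
whichever proof is used. In both studies, let $X$ be uniform on $[1,2]$, let $U$
be constant, let $T$ be an independent fair coin, and let $Y(0)=Y(1)=0$. Then
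$H_0(1)$ holds and $\mu^\pm_1(\cdot)\equiv0$, so $\sigma=\sigma^\pm_1=0$. The
estimates $\hat\mu^\pm_1(x)=x/m$ satisfy the rate in condition~(i). With the
usual sample standard errors, we have $\hat\mu=\hat\sigma=0$,
$\hat\mu^-_1\ge1/m$ and $\hat\sigma^-_1\le1/(m\sqrt n)$. Thus, $\hat\phi_\rct$
rejects with probability one as soon as $n\ge2$ and $\sqrt n>z$.

\end{document}
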